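\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\algo}{\textsc{TwoWeights}}
\newcommand{\inner}{\textsc{Inner}}

\title{Learning Linear Separators on Distributed Data\\ with $O(k+\log(1/\eps))$ Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearly separable data is split adversarially among $k$ players, who want one classifier that errs on at most an $\eps$ fraction of it. In the plane, Daum\'e, Phillips, Saha and Venkatasubramanian achieved this with $O(\log(1/\eps))$ communication for two players and $O(k^2\log(1/\eps))$ for $k$ players. Later protocols work in every dimension, but still multiply $\log(1/\eps)$ by a nearly linear function of $k$. We give a randomized protocol that, in every fixed dimension, finds a linear separator by sending $O(k+\log(1/\eps))$ points and bits in total. This is optimal, and it cannot be done without randomness. In $\R^d$, $d\ge2$, we prove that randomized protocols need $\Omega(k+d\log(1/\eps))$ communication and that the deterministic complexity is $\Theta(kd\log(1/\eps))$.
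\end{abstract}

%=====================================================================
\section{Introduction}

When training data is stored at many sites, moving it can cost more than learning from it. Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSVa} showed that interaction lowers this cost exponentially. Their main theorem says that two players can find an $\eps$-error linear separator in $\R^2$ by exchanging $O(\log(1/\eps))$ points. For $k$ players they obtained $O(k^2\log(1/\eps))$, and they asked for higher dimensions and for a linear dependence on $k$.

Both requests have been met, by boosting~\cite{BBFM,DPSVb} and by distributed versions of Clarkson's algorithm~\cite{AKZ,VWW}. These protocols contact all $k$ players in each round. In fixed dimension they spend on the order of $t(k+\eps^{-1/t})$ or more in $t$ rounds, and the best choice of $t$ leaves $k+k\log(1/\eps)/\log k$. In this paper we show that the two costs add rather than multiply. The $O(\log(1/\eps))$ bound for two players holds for any number of players, at an extra cost of $O(1)$ per player.

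\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
{\bf Dimension} & {\bf Protocol} & {\bf Output} & {\bf Communication, $k$ players} & {\bf Reference}\\
\hline\hline
\multicolumn{5}{c}{upper bounds}\\ \hline
$2$ & deterministic & separator & $O(k^2\log(1/\eps))$ & \cite{DPSVa}\\
$d$ & deterministic & vote & $O(kd\log(1/\eps))$ & \cite{DPSVb}\\
fixed & randomized & separator & about $k+k\log(1/\eps)/\log k$ & \cite{AKZ}\\
fixed & randomized & separator & $O(k+\log(1/\eps))$ & Theorem~\ref{thm:main}\\
\hline
\multicolumn{5}{c}{lower bounds}\\ \hline
$d\ge2$ & deterministic & any & $\tilde\Omega(d+\log(1/\eps))$ & \cite{KLMY}\\
$d\ge2$ & deterministic & any & $\Omega(kd\log(1/\eps))$ & Theorem~\ref{thm:det}\\
$d\ge2$ & randomized & any & $\Omega(k+d\log(1/\eps))$ & Theorem~\ref{thm:rand}
\end{tabular}
\caption{Two-way communication for noiseless, adversarially partitioned data. A point or a bit costs one unit. A vote is a majority of linear separators.}
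\label{tab:results}
\end{table}

\paragraph{Problem definition.}
Players $P_1,\dots,P_k$, with $k\ge2$, hold finite sets $D_1,\dots,D_k$ of labeled points in $\R^d\times\{\pm1\}$. Their disjoint union $D$ is \emph{separable}: some hyperplane strictly separates the positive points from the negative ones. A classifier $f:\R^d\to\{\pm1\}$ has \emph{$\eps$-error} if it misclassifies at most $\eps|D|$ points of $D$.

Each player has a private channel to a coordinator, which has no data. (One of the players may take on this role as well.) The coordinator decides who speaks next and when to stop, and it outputs the classifier. As in the formalization of Kane, Livni, Moran and Yehudayoff~\cite{KLMY}, a message is one bit or one labeled input point that the sender owns or has received. The \emph{communication} is the total number of messages. In particular, showing one point to everybody costs $k$. Randomized protocols may use shared coins, although ours does not need them. Logarithms are to base $2$ unless another base is shown.

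\paragraph{Technical contributions.}
Section~\ref{sec:protocol} presents the protocol \algo, and Section~\ref{sec:analysis} analyzes it. It always returns a linear separator with error at most $\eps$ on every $D_i$, and its expected communication is
\[
O\bigl(d^2k+d^6(\log(1/\eps)+\log^2(2d))\bigr).
\]
Section~\ref{sec:lower} states two lower bounds, which are proved in the appendix. One shows that the protocol is optimal in every fixed dimension $d\ge2$. The other determines the deterministic complexity in all three parameters. For two players they give $\Theta(d\log(1/\eps))$, where the sum $\tilde\Omega(d+\log(1/\eps))$ was the lower bound in~\cite{KLMY}. Table~\ref{tab:results} lists the results.

%=====================================================================
\section{\emph{Two-way} $k$-Party Protocols for Linear Separators}
\label{sec:protocol}

\subsection{Algorithm Overview}

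Clarkson's algorithm~\cite{Clarkson} samples constraints according to weights, solves the sample, and raises the weights of the violated constraints. With points as the constraints, and $n$ points per player, it takes about $\log(kn)$ rounds that each involve everybody. One could instead regard a whole player as one constraint, as in Chan's implicit linear programming~\cite{Chan}. This takes only $O(\log k)$ rounds, but each round solves a problem on a few players from scratch, at cost about $\log n$. Either way the cost contains a product.

We keep weights on players \emph{and} on points. In each round a few sampled players solve a problem on samples of their data. These samples may be large, because they are never transmitted: the cost of solving the problem is logarithmic in their size. All players then test the solution. If it is poor for a player, that player gains weight. If it is good for a player, the few points of that player which violate it gain a large factor in weight. Thus each of $O(\log k)$ rounds needs to do only a $1/\log k$ share of the work of a full solution.

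\subsection{The Algorithm}

\paragraph{Definitions and notation.}
Let $\nu=d+1$. For a labeled point $p=(x,y)$ put $\tilde p=y\cdot(x,1)\in\R^\nu$. For $S\subseteq D$, let $w(S)$ be the unique shortest vector $w$ with $\langle w,\tilde p\rangle\ge1$ for all $p\in S$. It exists because $D$ is finite and separable, and it defines a linear separator that is correct on $S$. A point $p$ \emph{violates} $w$ if $\langle w,\tilde p\rangle<1$. A \emph{support set} of $S$ is a subset $G\subseteq S$ with $|G|\le\nu$ and $w(G)=w(S)$.

In the \emph{$(k,n)$-problem}, at most $k$ players hold at most $n$ points each, and the coordinator must obtain a support set of their union. Players without data say so with one bit and drop out. Algorithm~\ref{alg:main} reduces this problem to another one of the same kind, which a protocol \inner{} solves. It has integer parameters $\lambda,\beta\ge2$, and uses
\[
s=12\nu^2\lambda,\qquad r=6\nu\beta .
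\]
The coordinator keeps a probability distribution $\alpha$ on the players. Player $P_i$ keeps a probability distribution $\mu_i$ on $D_i$. None of these is ever sent.

\begin{algorithm}[htbp]
\caption{\algo$(\lambda,\beta,\inner)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE let $\alpha$ and all $\mu_i$ be uniform
\LOOP
\STATE the coordinator draws $i_1,\dots,i_s$ independently from $\alpha$ and notifies the player of each draw
\STATE for each $j\le s$, player $P_{i_j}$ privately forms a set $Z_j$ of $r$ independent draws from $\mu_{i_j}$
\STATE the drawn players run \inner{} to give the coordinator a support set $G$ of $Z_1\cup\dots\cup Z_s$
\STATE the coordinator sends $G$ to all players; $P_i$ finds the set $V_i\subseteq D_i$ of violators of $w(G)$
\STATE $P_i$ replies \emph{done} if $V_i=\emptyset$, \emph{light} if $0<\mu_i(V_i)\le1/r$, and \emph{heavy} otherwise
\STATE if all players are done, return $G$
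\STATE the coordinator multiplies $\alpha(i)$ by $\lambda$ for each heavy $P_i$ and renormalizes $\alpha$
\STATE each light $P_i$ multiplies $\mu_i(p)$ by $\beta$ for each $p\in V_i$ and renormalizes $\mu_i$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A player drawn several times enters \inner{} with the union of its samples, so line 5 is an $(s,sr)$-problem. The rest of a round costs $O(\nu k+s)$. We will nest the algorithm three deep, with all parameters fixed in advance. A header of $O(1)$ bits therefore tells a player what each message is for.

%=====================================================================
\section{Analysis of \algo}
\label{sec:analysis}

We first bound the number of rounds for arbitrary $\lambda$ and $\beta$, and then choose these parameters.

\subsection{Structural Analysis}

We use the geometry only through the following standard facts.

\begin{lemma}\label{lem:support}
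Let $S\subseteq S'\subseteq D$.
\begin{enumerate}
\item[(a)] $S$ has a support set.
\item[(b)] If no point of $S'$ violates $w(S)$, then $w(S')=w(S)$.
\item[(c)] If $G$ is a support set of $S'$ and $w(S)\ne w(S')$, then some point of $G$ violates $w(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the optimality conditions, $w(S)$ is a nonnegative combination of vectors $\tilde p$, $p\in S$, with $\langle w(S),\tilde p\rangle=1$. By Carath\'eodory's theorem for cones, at most $\nu$ of them suffice. The same conditions show that $w(S)$ is optimal for these points alone, which proves (a). In (b), $w(S)$ is feasible for $S'$ and is shortest in a larger feasible region. For (c), note that $\|w(S)\|\le\|w(S')\|=\|w(G)\|$. If $w(S)$ were feasible for $G$, uniqueness would give $w(S)=w(G)=w(S')$.
\end{proof}

The next lemma is the sampling argument of G\"artner and Welzl~\cite{GW}, applied to the sets $Z_j$. What matters is that its bound does not depend on $r$.

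\begin{lemma}\label{lem:heavy}
In every round, conditioned on the earlier rounds, the expected $\alpha$-weight of the heavy players is at most $2\nu/(s+1)$.
\end{lemma}
\begin{proof}
The pairs $(i_j,Z_j)$ are independent and identically distributed. Draw one more pair $(i_{s+1},Z_{s+1})$. Call $j\le s+1$ \emph{critical} if a point of $Z_j$ violates $w(\bigcup_{j'\ne j}Z_{j'})$. A support set of $Z_1\cup\dots\cup Z_{s+1}$ is covered by at most $\nu$ of the sets. By Lemma~\ref{lem:support}(b), omitting any other set leaves $w$ unchanged. So at most $\nu$ indices are critical, and by symmetry $s+1$ is critical with probability at most $\nu/(s+1)$.

The vector $w(G)=w(Z_1\cup\dots\cup Z_s)$ does not depend on how \inner{} runs. Given this vector, if $P_{i_{s+1}}$ is heavy then $Z_{s+1}$ contains a violator with probability at least $1-(1-1/r)^r>1/2$. Hence half the expected weight of the heavy players is at most $\nu/(s+1)$.
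\end{proof}

\begin{lemma}\label{lem:rounds}
\algo{} solves the $(k,n)$-problem, and its expected number of rounds is at most $2+2\nu(\log_\lambda k+\log_\beta n)$.
\end{lemma}
\begin{proof}
A returned set is a support set of $D$ by Lemma~\ref{lem:support}(b). To count rounds, fix a support set $G^*$ of $D$, let $i(p)$ be the owner of $p\in G^*$, and define
\[
\Phi=\sum_{p\in G^*}\left(\log_\lambda\frac1{\alpha(i(p))}+\log_\beta\frac1{\mu_{i(p)}(p)}\right).
\]
This is always nonnegative, and its initial value is $\Phi_0\le\nu(\log_\lambda k+\log_\beta n)$.

In every round but the last, some $p\in G^*$ violates $w(G)$, by Lemma~\ref{lem:support}(c). Its owner is either heavy or light. So the multiplications in lines 9 and 10 lower one of the two terms of $p$ by $1$, and they raise no term.

Let $a$ be the $\alpha$-weight of the heavy players. Renormalization divides $\alpha$ by $1+(\lambda-1)a$ and each $\mu_i$ by at most $1+(\beta-1)/r$. It therefore raises $\Phi$ by at most $\nu(\lambda a+\beta/r)/\ln2$. By Lemma~\ref{lem:heavy}, the conditional expectation of this increase is at most
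\[
\frac1{\ln2}\left(\frac{2\nu^2\lambda}{s}+\frac{\nu\beta}{r}\right)=\frac1{3\ln2}<\frac12 .
\]
Let $R$ be the number of rounds and $R_t=\min(R,t)$. Summing over the first $t$ rounds gives $0\le\Phi_0-(\E R_t-1)+\frac12\E R_t$. Thus $\E R_t\le2+2\Phi_0$ for every $t$, and the lemma follows.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:exact}
For $k,n\ge2$, there is a protocol for the $(k,n)$-problem that never errs and has expected communication $O(\nu^2k+\nu^6(\log n+\log^2\nu))$.
\end{theorem}
\begin{proof}
Whether a round takes place is decided by the earlier rounds. So the expected cost of \algo{} is at most its expected number of rounds times the largest conditional expected cost of a round. We apply Lemma~\ref{lem:rounds} three times.

\emph{Protocol $\Pi_1$: few players.} Suppose $k\le24\nu^2$. Take $\lambda=\beta=2$, and let \inner{} send all the sampled points, at most $sr=O(\nu^3)$, to the coordinator. There are $O(\nu\log(\nu n))$ rounds in expectation, each of cost $O(\nu^3)$. So $\Pi_1$ costs $O(\nu^4\log(\nu n))$.

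\emph{Protocol $\Pi_2$: separating $k$ from $n$.} For arbitrary $k$, take $\lambda=2$ and $\beta=2^b$, where $b=\lceil\log n/\log k\rceil$. Then $\log_\beta n\le\log k$, so there are $O(\nu\log k)$ rounds in expectation. The inner problem has at most $24\nu^2$ players with $O(\nu^32^b)$ points each, and $\Pi_1$ solves it at cost $O(\nu^4(\log\nu+b))$. Since $b\log k\le\log n+\log k$, the cost of $\Pi_2$ is
\begin{equation}\label{eq:pi2}
O(\nu^2k\log k+\nu^5\log\nu\log k+\nu^5\log n).
\end{equation}

\emph{Protocol $\Pi_3$: removing the factor $\log k$.} Take $\lambda=\lceil k^{1/6}\rceil$ and $\beta=n$, and let \inner{} be $\Pi_2$. There are at most $2+14\nu$ rounds in expectation. The inner problem has at most $12\nu^2\lambda$ players with $O(\nu^3\lambda n)$ points each. By~\eqref{eq:pi2}, the total cost is
\[
O\bigl(\nu^2k+\nu^5\lambda\log(\nu\lambda)+\nu^6\log\nu\log(\nu\lambda)+\nu^6\log n\bigr).
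\]
If $k\le\nu^6$, then $\lambda\le\nu$ and the two middle terms are $O(\nu^6\log^2\nu)$. Otherwise $\nu<k^{1/6}$ and $\lambda\le2k^{1/6}$, so they are $O(\nu^2k^{2/3}\log^2k)=O(\nu^2k)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$, $d\ge1$ and $0<\eps\le1/2$. There is a randomized $k$-player protocol that, on every separable input in $\R^d$, returns a linear separator with at most $\eps|D_i|$ mistakes on each $D_i$. Its expected communication is
\[
O\bigl(d^2k+d^6(\log(1/\eps)+\log^2(2d))\bigr),
\]
which is $O(k+\log(1/\eps))$ for fixed $d$.
\end{theorem}
\begin{proof}
The $\eps$-net theorem~\cite{BEHW} says that a set system of VC-dimension at most $\nu$ on a finite set $X$ has a subset of size $O((\nu/\eps)\log(1/\eps))$ that meets every member of size more than $\eps|X|$. The subsets of $D_i$ misclassified by linear separators form a system of VC-dimension at most $\nu$. Each player replaces $D_i$ by such a net, without communication. The players then apply Theorem~\ref{thm:exact} to the nets, so $\log n=O(\log(\nu/\eps))$. The resulting separator is correct on each net, and hence makes at most $\eps|D_i|$ mistakes on each $D_i$.
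\end{proof}

Stopping at three times the bound on the expected cost gives a protocol with the same asymptotic cost in the worst case and success probability at least $2/3$.

%=====================================================================
\section{Lower Bounds for \emph{Two-way} Protocols}
\label{sec:lower}

Our lower bounds allow any classifier as output, and they hold even when bits are almost free. Fix $k\ge2$, $d\ge2$, $0<\eps<1$ and an integer $T\ge0$. A \emph{$T$-point protocol} is one that, on inputs with $N$ points in total, always sends at most $T$ points and at most $B(N)$ bits, for some function $B(N)=o(N)$. Every protocol with worst-case communication $T$ is of this kind.

\begin{theorem}\label{thm:det}
If a deterministic $T$-point protocol achieves $\eps$-error on all separable inputs, then
\[
T\ \ge\ \left\lfloor\frac k2\right\rfloor\left\lfloor\frac{d+1}3\right\rfloor\log\frac1{4\eps}.
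\]
\end{theorem}

\begin{theorem}\label{thm:rand}
If a randomized $T$-point protocol achieves $\eps$-error with probability at least $2/3$ on each separable input, then
\[
T\ \ge\ \frac1{80}\left\lfloor\frac{d+1}3\right\rfloor\log\frac1{20\eps}.
\]
Moreover, its worst-case communication exceeds $k/4$.
\end{theorem}

The proofs are in Appendices~\ref{app:inputs}--\ref{app:rand}. The hard inputs consist of $\Theta(d)$ independent planar instances. In each one, each player has a set of \emph{active} points whose position relative to the other players' active points cannot be learned from bits. Against a deterministic protocol, an adversary can arrange that a transmitted point halves only one active set, that of its sender in its own instance. Against a randomized protocol the adversary must commit in advance, and we keep only the factor $d$.

The deterministic protocol of~\cite[Theorem 5.2]{DPSVb} achieves $\eps$-error in $O(\log(1/\eps))$ rounds. In each round every player sends $O(d)$ points and receives a separator consistent with all the points sent, and the output is the majority of these separators. A support set conveys such a separator with $d+1$ points, so the cost in our model is $O(kd\log(1/\eps))$. Together with Theorems~\ref{thm:main}, \ref{thm:det} and~\ref{thm:rand}, this gives the following.

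\begin{corollary}
For $k\ge2$, $d\ge2$ and $\eps\le1/40$, the communication needed for $\eps$-error on separable data is
\begin{enumerate}
\item[(a)] $\Theta(k+\log(1/\eps))$ for randomized protocols, when $d$ is fixed;
\item[(b)] $\Theta(kd\log(1/\eps))$ for deterministic protocols;
\item[(c)] $\Theta(d\log(1/\eps))$ for two players, with or without randomness.
\end{enumerate}
The constants in (b) and (c) are absolute.
\end{corollary}

%=====================================================================
\section{Discussion}

\subsection{Comparison with Related Approaches}

The closest protocol to ours is that of Assadi, Karpov and Zhang~\cite{AKZ}. It runs Clarkson's algorithm on the points and uses a large weight multiplier to save rounds. We use large multipliers too. Reweighting, the analysis through a fixed support set, and the composition of a fast outer reduction with a slower inner one all go back to Clarkson~\cite{Clarkson}. Treating a set of constraints as a single constraint is an idea we take from Chan~\cite{Chan}, and weights on players are also used in collaborative learning~\cite{BHPQ}. What is new here is the choice, made separately for each player, between raising its own weight and raising the weights of its points, with one potential that accounts for both. A one-dimensional precedent for an additive bound is that the maximum of $k$ numbers from a universe $U$ can be found with $\Theta(k+\log|U|)$ unary tests~\cite{GGKLS}.

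Kane et al.~\cite{KLMY} proved the lower bound $\tilde\Omega(d+\log(1/\eps))$ in the model that we use. Our planar instances follow their idea of nesting small copies of the problem along convex curves. Our analysis makes the protocol depend only on an order type, by Ramsey's theorem, and then shows that it cannot compare two players' private numbers. Fang, Hambardzumyan, Harms and Hatami~\cite{FHHH} used this combination for constant-cost communication. The second step is a finite form of the stability of Hilbert space~\cite{KM}.

A different line of work counts bits on a finite domain or with bounded precision~\cite{BKMS,GLPSWY,VWW}. For two players and a known domain $U\subset\R^d$, Braverman, Kol, Moran and Saxena~\cite{BKMS} give a protocol with $O(d\log d\log|U|)$ bits and a lower bound of $\Omega(d\log(|U|/d))$ bits. A point can carry $\log|U|$ bits, so their lower bound does not give ours. Conversely, our hard inputs have very long coordinates, so our lower bounds do not apply to a small fixed domain.

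\subsection{Future Extensions}

\paragraph{High dimensions.}
We have not determined the randomized complexity when $k$ and $d$ both grow. The factor $d^6$ in Theorem~\ref{thm:main} is far from the lower bound, and the earlier protocols are cheaper when $d$ is large compared with $k$ or $\log(1/\eps)$.

\paragraph{Failure probability.}
The proof of Theorem~\ref{thm:det} also applies to randomized protocols that never err and never exceed their budget. It would be interesting to find how the worst-case cost grows from $k+\log(1/\eps)$ to $k\log(1/\eps)$ as the allowed failure probability tends to zero.

%=====================================================================
\appendix
\section*{Appendix}

Fix a $T$-point protocol. The coordinator's actions are functions of the coins and the players' messages. We may therefore drop its messages and let everybody see everything. A player who would resend a received point can identify it with bits instead. So the coins and the transcript determine the next speaker and the output $f$, and a speaker sends a bit or one of its own points. By cutting the protocol off, we may assume that it is defined and keeps to its budget on all inputs, separable or not.

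\section{The Hard Inputs}
\label{app:inputs}

\begin{lemma}\label{lem:embed}
Let $Q\ge2$, $h\ge1$ and $\Sigma=\{0,\dots,Q-1\}$. There are points $\varphi(\xi)\in\R^2$ and non-vertical lines $\Lambda_\zeta$, for $\xi,\zeta\in\Sigma^h$, with the following property. If $\xi\ne\zeta$ first differ at position $l_0$, then $\varphi(\xi)$ is strictly above $\Lambda_\zeta$ when $l_0$ is even, and strictly below it when $l_0$ is odd.
\end{lemma}
\begin{proof}
Put $\eta=1/(4Q)$, $\delta=\eta^{2h}/4$ and $X_l(\xi)=\sum_{l'\le l}\xi_{l'}\eta^{l'}\in[0,1]$. Define
\[
\Lambda_\zeta(x)=\sum_{l=1}^h(-\delta)^l\bigl(2X_l(\zeta)\,x-X_l(\zeta)^2\bigr),
\qquad
\varphi(\xi)=\bigl(X_h(\xi),\,\Lambda_\xi(X_h(\xi))\bigr).
\]
With $x=X_h(\xi)$, the height of $\varphi(\xi)$ above $\Lambda_\zeta$ is
\[
\sum_{l=1}^h(-\delta)^l\bigl[(x-X_l(\zeta))^2-(x-X_l(\xi))^2\bigr].
\]
The brackets vanish for $l<l_0$. We have $|x-X_{l_0}(\xi)|\le\eta^{l_0}/4$ and $|x-X_{l_0}(\zeta)|\ge3\eta^{l_0}/4$, so the bracket for $l_0$ is at least $\eta^{2h}/2$. The later terms have total absolute value at most $\delta^{l_0+1}/(1-\delta)\le\delta^{l_0}\eta^{2h}/3$. Hence the height has sign $(-1)^{l_0}$.
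\end{proof}

Let $q=\lfloor(d+1)/3\rfloor$. Split the coordinates of $\R^{3q}$ into $q$ \emph{blocks} of three. Let $\varphi_j(\xi)$ equal $(\varphi(\xi),1)$ in block $j$ and zero elsewhere. These points lie in the affine hyperplane on which the third coordinates of the blocks sum to $1$, and we identify it with a subspace of $\R^d$. Given one non-vertical line for each block, a single linear functional on $\R^{3q}$ computes the height of every $\varphi_j(\xi)$ above the line of its block.

\paragraph{Names and records.}
Put $L=40T+1$, and let $m\ge2$ be an integer chosen below. All points of $P_i$ get the label $\sigma_i=(-1)^i$. For each player $i$ and block $j$ there is a complete binary tree $(i,j)$, with \emph{nodes} $(i,j,u)$ for $u\in\{0,1\}^{\le L}$. Each leaf $a\in\{0,1\}^L$ carries $m$ points of $P_i$, with \emph{names} $(i,j,a,c)$ for $1\le c\le m$. In total there are $N=kq2^Lm$ points. We write $a\wedge a'$ for the longest common prefix of $a$ and $a'$.

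The \emph{complete record} of a run is its transcript with each point replaced by its name, followed by a stop symbol. (If several points of the sender coincide, use the first name.) A \emph{record} is a prefix of such a sequence. There are at most $K=(T+B(N)+1)\,3^{T+B(N)}N^T$ possible complete records. As $K=e^{o(m)}$, we can fix $m$ so that
\begin{equation}\label{eq:m}
Ke^{-m/200}\le1/200 .
\end{equation}

\paragraph{Scenarios and addresses.}
A \emph{scenario} $\theta$ consists of a leaf $\pi_{ij}$ of each tree, called its \emph{pointer}, and a linear order on all the nodes. This order must restrict to preorder on each tree: a node $u$ comes first, then the subtree of $u0$, then the subtree of $u1$. A \emph{placement} of $\theta$ is an increasing map $t$ from the nodes to $\{1,\dots,H\}$. Put $h=2H$, and let $\pos(i,j,u)$ be $2t(i,j,u)$ for even $i$ and $2t(i,j,u)-1$ for odd $i$.

The \emph{address} of the name $(i,j,a,c)$ is a word in $\{0,\dots,m\}^h$ with the following entries.
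\begin{itemize}
\item The entry at $\pos(i,j,a)$ is $c$.
\item If $ub$, with $b\in\{0,1\}$, is a prefix of $a$ but not of $\pi_{ij}$, the entry at $\pos(i,j,u)$ is $1+b$.
\item All other entries are $0$.
\end{itemize}
Three properties follow directly from the definition.
\begin{enumerate}
\item[(A1)] The first nonzero entry of this address is at $\pos(i,j,a\wedge\pi_{ij})$.
\item[(A2)] The addresses of distinct names $(i,j,a,c)$ and $(i,j,a',c')$ first differ at $\pos(i,j,a\wedge a')$.
\item[(A3)] Two addresses of different players first differ at the earlier of their first nonzero entries.
\end{enumerate}

\paragraph{The random input.}
For each block $j$ and each nonempty word $\gamma$ over $\{0,\dots,m\}$ of length at most $h$, draw an independent uniform \emph{letter} $R_j(\gamma)\in\Sigma$. For $\gamma$ of length $h$, let
\[
g_j(\gamma)=\bigl(R_j(\gamma_1),R_j(\gamma_1\gamma_2),\dots,R_j(\gamma_1\cdots\gamma_h)\bigr).
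\]
A name in block $j$ with address $\gamma$ receives the point $\varphi_j(g_j(\gamma))$. We also define a \emph{probe} $z_j=\varphi_j(g_j(0^h))$, which belongs to no player.

Two addresses in a block use the same letter variable at position $l$ exactly when they agree through position $l$. So the joint law of the $N$ points depends only on where each pair of addresses in a block first differs. Also, with probability at least $1-N/Q$, each address $\gamma$ in each block $j$ has the property that $g_j(\gamma)$ first differs from $g_j(0^h)$ at the first nonzero entry of $\gamma$. In that case the input is separable, by (A1) and Lemma~\ref{lem:embed}.

\paragraph{Limit distributions.}
The \emph{outcome} of a run consists of its complete record and the values of $f$ on the $N$ named points and the $q$ probes. The sets of nodes, scenarios and possible outcomes are finite and do not depend on $Q$ or $H$.

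Let $W$ be the number of nodes, and let $Q\ge W$. Each $W$-element subset of $\{1,\dots,H\}$ is the image of exactly one placement of each scenario. Color the subset by the list of all outcome probabilities under all these placements, rounded down to multiples of $1/Q$. The number of colors is bounded independently of $H$. By Ramsey's theorem, for large $H$ there is a $Q$-element set $I_Q$ all of whose $W$-element subsets have the same color.

Let $Q\to\infty$ along a subsequence on which these colors converge. For each scenario $\theta$ we obtain a probability distribution $p_\theta$ on outcomes. It is the limit of the actual outcome distributions, uniformly over placements of $\theta$ into $I_Q$. We write $\E_\theta$ for expectation under $p_\theta$. For a record $\rho$, we write $1_\rho$ for the indicator that the complete record begins with $\rho$, and $p_\theta(\rho)=\E_\theta1_\rho$.

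The fraction $\err$ of misclassified input points is a function of the outcome. Since $N/Q\to0$, for every $\theta$ the probability $p_\theta(\err\le\eps)$ is at least the success probability guaranteed by the protocol.

\section{What a Protocol Cannot Distinguish}
\label{app:invariance}

A \emph{state} has a node $v_{ij}$ in each tree, called its \emph{cursor}. The nodes in the subtree rooted at a cursor are \emph{active}, and so are the names and points at its leaves. A state also arranges the inactive nodes of each block in a \emph{left list} and a \emph{right list}.

Initially the cursors are the roots and the lists are empty. All other states arise by repeating the following step. To \emph{advance} a tree with non-leaf cursor $v$ by a bit $b$, first append $v$ to the left list of its block. If $b=1$, then append the subtree of $v0$, in preorder, to the left list. If $b=0$, then prepend the subtree of $v1$, in preorder, to the right list. The new cursor is $vb$.

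For a state $S$, let $\Theta(S)$ be the set of scenarios with two properties. First, each pointer extends its cursor. Second, the order runs through the blocks in turn, giving for each block its left list, then its active nodes, then its right list. We call the stretch of active nodes the \emph{window} of the block. It may be any interleaving of the players' preorders. The set $\Theta(S)$ is nonempty, and advancing a tree replaces it by a subset.

A record is \emph{safe} for $S$ if none of its symbols, except possibly the last, is an active name. A safe complete record contains no active name, since it ends with the stop symbol.

\begin{lemma}\label{lem:invariance}
Let $\rho$ be safe for $S$, and let $\theta,\theta'\in\Theta(S)$. Then $p_\theta(\rho)=p_{\theta'}(\rho)$. If $\rho$ is complete, then moreover:
\begin{enumerate}
\item[(a)] if $\theta$ and $\theta'$ have the same pointers, $p_\theta$ and $p_{\theta'}$ agree on every outcome with record $\rho$;
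\item[(b)] in general, they agree on such outcomes once the values on the probes are discarded.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Changing the order.} Suppose the pointers are the same. Any two interleavings are connected by swaps of adjacent nodes of different players. So we may assume that an active node $u$ of $P_i$ immediately precedes an active node $u'$ of another player in $\theta$, and that $\theta'$ swaps them. Let $\mathcal A$ be the event that the record begins with $\rho$ or, for complete $\rho$, the event that a given outcome with record $\rho$ occurs.

Fix $n\ge1$, and take $Q\ge W+2^{n+1}$. Place all other nodes in $I_Q$, leaving a run of $2^{n+1}$ consecutive elements of $I_Q$ for $u$ and $u'$. For $1\le x,y\le2^n$, put $u$ at element number $2x-1$ of the run and $u'$ at element number $2y$. This is a placement of $\theta$ if $x\le y$ and of $\theta'$ if $x>y$.

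Let $\omega$ consist of the coins and all the letters. The address of an inactive name involves no active node. Hence $\omega$ determines the inactive points, regardless of $x$ and $y$. Because $\rho$ is safe, $\omega$ and $\rho$ then determine a candidate transcript up to, but not including, the last symbol. If $\rho$ is complete, they also determine a candidate classifier and its values on the probes. The event $\mathcal A$ is the conjunction of conditions on $\omega$ alone and one condition for each player. The condition for a player is that, at each of its turns in the candidate transcript, it would produce the symbol listed in $\rho$, and that the candidate classifier takes any prescribed values on its points. Only the input of $P_i$ depends on $x$, and that input does not depend on $y$. So the indicator of $\mathcal A$ has the form $F_x(\omega)G_y(\omega)$, with both factors in $\{0,1\}$.

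For a dyadic interval $J\subseteq\{1,\dots,2^n\}$, let $F_J$ be the average of $F_x$ over $x\in J$. Let $A_l\in[0,1]$ be the mean of $\|F_J\|^2$ over the $2^l$ dyadic intervals of length $2^{n-l}$, with the norm taken in $L^2(\omega)$. By the parallelogram law, $A_{l+1}-A_l$ is the mean of $\|F_{J'}-F_{J''}\|^2/4$, where $J'$ and $J''$ are the left and right halves of $J$. These $n$ differences sum to at most $1$, so some $J$ has $\|F_{J'}-F_{J''}\|\le2/\sqrt n$.

Take $y=\max J'$. As $Q\to\infty$, we have $\E[F_{J'}G_y]=p_\theta(\mathcal A)+o(1)$ and $\E[F_{J''}G_y]=p_{\theta'}(\mathcal A)+o(1)$. By Cauchy--Schwarz, $|p_\theta(\mathcal A)-p_{\theta'}(\mathcal A)|\le2/\sqrt n$. Since $n$ is arbitrary, the two probabilities are equal.

\emph{Changing a pointer.} It suffices to change one pointer $\pi_{ij}$. By the first part, we may give both scenarios the same order, with the nodes of $P_i$ last in window $j$. Use the same placement for both. We check that the first differences between addresses are the same.

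Within tree $(i,j)$ this is (A2). If a leaf $a$ of this tree is inactive, then $a\wedge\pi_{ij}=a\wedge v_{ij}$ does not change, and (A1) and (A3) apply. Finally, compare an active name of tree $(i,j)$ with a name of tree $(i',j)$, $i'\ne i$. The first nonzero entry of the latter is at a prefix of $\pi_{i'j}$. That node is either in the left list or in the window, so it precedes all active nodes of tree $(i,j)$. By (A1) and (A3), the first difference is at that node, whatever $\pi_{ij}$ is.

So the $N$ named points have the same joint law in the two scenarios. Hence so do the record and the values of $f$ on these points.
\end{proof}

Given a state, let $\err_{ij}$ be the fraction of the active points of tree $(i,j)$ that $f$ misclassifies. Then
\begin{equation}\label{eq:err}
\err\ \ge\ \frac1{kq}\sum_{i,j}2^{-|v_{ij}|}\,\err_{ij}.
\end{equation}
The next lemma uses the probe as a ghost sample for two players with opposite labels.

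\begin{lemma}\label{lem:error}
Let $\rho$ be complete and safe for $S$, let $\theta\in\Theta(S)$, and suppose $\sigma_i\ne\sigma_{i'}$. Then for every block $j$,
\[
\E_\theta\bigl[1_\rho(\err_{ij}+\err_{i'j})\bigr]\ \ge\ 0.9\,p_\theta(\rho)-2e^{-m/200}.
\]
\end{lemma}
\begin{proof}
Fix active leaves $a$ and $a'$ of the trees $(i,j)$ and $(i',j)$. Let $\err_a$ and $\err_{a'}$ be the misclassified fractions of the $m$ points at these leaves. Choose $\theta_1,\theta_2\in\Theta(S)$ with the same pointers, including $\pi_{ij}=a$ and $\pi_{i'j}=a'$. In $\theta_1$ let the nodes of $P_i$ come last in window $j$, and in $\theta_2$ let those of $P_{i'}$ come last.

Consider any placement of $\theta_1$, and put $l=\pos(i,j,a)$. The $m$ addresses at $a$ and the word $0^h$ vanish before position $l$ and have distinct entries at $l$. By (A1) and the choice of order, every other address in block $j$ has a nonzero entry before $l$. Condition on the coins and on all letters except the $R_j(\gamma)$ for which $\gamma$ has length at least $l$ and begins with $l-1$ zeros. This fixes all the other input points. The $m$ points at $a$ and the probe $z_j$ are now independent and identically distributed.

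Since $\rho$ names no active point, the conditioning also fixes the classifier $f_\rho$ that is output if the record is $\rho$. (If $\rho$ is then impossible, choose $f_\rho$ arbitrarily.) Let $\psi$ be the conditional probability that $f_\rho(z_j)\ne\sigma_i$. By Hoeffding's inequality, $f_\rho$ misclassifies at least a fraction $\psi-1/20$ of the points at $a$, except with probability $e^{-m/200}$. The probe is conditionally independent of the input, and hence of $1_\rho$. Therefore
\[
\E\bigl[1_\rho\,1_{f(z_j)\ne\sigma_i}\bigr]=\E[1_\rho\,\psi]
\le\E[1_\rho\,\err_a]+\tfrac1{20}\E[1_\rho]+e^{-m/200}.
\]
The two ends of this inequality depend only on the distribution of the outcome, so it holds in the limit for $\E_{\theta_1}$. The same argument gives the corresponding inequality for $i'$, $a'$ and $\E_{\theta_2}$.

The value $f(z_j)$ differs from exactly one of $\sigma_i$ and $\sigma_{i'}$. So by Lemma~\ref{lem:invariance}(a), the two left sides sum to $p_{\theta_1}(\rho)=p_\theta(\rho)$. By Lemma~\ref{lem:invariance}(b), both right sides may be computed under $\theta$. Adding the inequalities and averaging over $a$ and $a'$ proves the lemma.
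\end{proof}

\section{Lower Bound for Deterministic Protocols}
\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For a record $\rho$, define a state $S(\rho)$ by reading $\rho$ from the initial state. Whenever an active name is read, advance its tree by the bit that makes this name inactive. There are at most $T<L$ advances, so this is always possible, and $\sum_{i,j}|v_{ij}|\le T$.

Every name in $\rho$ is inactive in $S(\rho)$. Thus $\rho$ and all its extensions $\rho\tau$ by one symbol are safe for $S(\rho)$. Let $\bar p(\rho)$ be the common value of $p_\theta(\rho)$ for $\theta\in\Theta(S(\rho))$. Since $\Theta(S(\rho\tau))\subseteq\Theta(S(\rho))$, Lemma~\ref{lem:invariance} gives $\bar p(\rho\tau)=p_\theta(\rho\tau)$ for every $\theta\in\Theta(S(\rho))$. Hence $\sum_\tau\bar p(\rho\tau)=\bar p(\rho)$ whenever $\rho$ is not complete. It follows that $\bar p$ sums to $1$ over the complete records, so some complete $\rho$ has $\bar p(\rho)\ge1/K$.

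Fix this $\rho$ and any $\theta\in\Theta(S(\rho))$. Form $\kappa=\lfloor k/2\rfloor\ge k/3$ disjoint pairs $\{i,i'\}$ of players with opposite labels. By Lemma~\ref{lem:error} and~\eqref{eq:m}, $\E_\theta[\err_{ij}+\err_{i'j}\mid\rho]\ge0.89$ for each pair and each block. The protocol never fails, so $p_\theta(\err\le\eps)=1$. By~\eqref{eq:err} and the convexity of $2^{-x}$,
\[
\eps\ \ge\ \E_\theta[\err\mid\rho]
\ \ge\ \frac{0.89}{kq}\sum_{j}\sum_{\{i,i'\}}2^{-|v_{ij}|-|v_{i'j}|}
\ \ge\ \frac{0.89\,\kappa}{k}\,2^{-T/(\kappa q)}
\ \ge\ \frac14\,2^{-T/(\kappa q)}.
\]
Thus $T\ge\kappa q\log(1/(4\eps))$.
\end{proof}

\section{Lower Bound for Randomized Protocols}
\label{app:rand}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
For the bound on $T$, give data to two players only and use the construction with $k=2$. Choose all pointer bits independently and uniformly. For $\ell=(\ell_1,\dots,\ell_q)$ with $0\le\ell_j\le L$, let $S_\ell$ be the state reached by repeating the following $\ell_j$ times in each block $j$: advance tree $(1,j)$ and then tree $(2,j)$, each by the next bit of its pointer. When all $\ell_j=L$, each window consists of two leaves. Putting the leaf of $P_1$ first defines a scenario $\theta$ that lies in every $\Theta(S_\ell)$. Draw an outcome from $p_\theta$.

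Read its record one symbol at a time, starting with $\ell=0$ and all pointer bits covered. When the symbol is a name in block $j$ that is active in $S_\ell$, increase $\ell_j$ by one and uncover the next bit of both pointers of that block. Repeat this until the name is inactive. Abandon the reading if $\sum_j\ell_j$ reaches $L$.

Given everything read and uncovered so far, the covered bits remain uniform. Uncovering bits clearly preserves this property. When a symbol $\tau$ is read after $\rho$, both $\rho$ and $\rho\tau$ are safe for the current state $S_\ell$, which depends only on uncovered bits. By Lemma~\ref{lem:invariance}, the conditional probability $p_\theta(\rho\tau)/p_\theta(\rho)$ does not depend on the covered bits, so reading preserves the property too.

Each increase of an $\ell_j$ therefore makes the current name inactive with probability $1/2$. At most $T$ increases do so, and hence the expected number of increases is at most $2T$. The reading is abandoned with probability at most $2T/L<1/20$.

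If it is not abandoned, the complete record is safe for the final state $S_\ell$, and $\sum_j\ell_j\le40T$. The set $J=\{j:\ell_j\le80T/q\}$ then has at least $q/2$ elements. Define
\[
Y=\frac1{|J|}\sum_{j\in J}\frac{\err_{1j}+\err_{2j}}2\in[0,1],
\]
and put $Y=0$ if the reading is abandoned. The whole reading is determined by $\theta$ and the complete record. So we may apply Lemma~\ref{lem:error} to each pair of a scenario and a complete record that is not abandoned, sum over the records, and average over $\theta$. With~\eqref{eq:m}, this gives
\[
\E Y\ \ge\ 0.45\cdot0.95-Ke^{-m/200}\ >\ 0.42 .
\]
Consequently $\Pr(Y\ge0.1)\ge(0.42-0.1)/0.9>1/3$. On this event, \eqref{eq:err} gives $\err\ge2^{-80T/q}/20$. But $\err\le\eps$ with probability at least $2/3$, so the two events intersect. Hence $\eps\ge2^{-80T/q}/20$, which is the claimed bound on $T$.

For the last statement, suppose the protocol always sends at most $k/4$ messages. Give a uniformly random player the origin with a uniformly random label, and give the others nothing. Fix the coins and consider the run in which nobody has data, cut off after $k/4$ messages. With probability at least $3/4$, the chosen player does not speak in this run. The actual transcript is then the same, and the output is independent of the label. So the protocol misclassifies the only point with probability at least $3/8>1/3$, a contradiction.
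\end{proof}

%=====================================================================
\end{document}
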